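# Algorithms for Inverse Eigenvalue Problems with Arbitrary Jordan Structure

Claude

*Autonomous unpublished manuscript*

ABSTRACT

Li's QR method for inverse eigenvalue problems is extended to repeated eigenvalues of general matrices, with arbitrary and unknown Jordan structure. In exact arithmetic, the new method converges locally Q-quadratically to every solution with a finite condition number, and nothing is assumed about the pivots. Under a weaker error bound, which admits non-isolated solutions, a restarted version converges locally R-quadratically to a nearby solution.

For matrices of order $n$ and at most $n$ parameters, a step costs $O(n^4)$ operations. For additive and multiplicative problems with a finite condition number, an R-quadratic variant costs $O(n^3)$ per step after an $O(n^4)$ start.

## §1. INTRODUCTION

In an inverse eigenvalue problem, the parameters of a matrix must be chosen to give it a prescribed spectrum. The classical examples are the *additive* problem, $A(c)=A_0+\operatorname{diag}(c)$, and the *multiplicative* problem, $A(c)=A_0\operatorname{diag}(c)$.

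NOTATION: $\mathbb F$ is $\mathbb R$ or $\mathbb C$. We write $\|\cdot\|$ for the Euclidean or spectral norm, $M^H$ for the conjugate transpose, and $\sigma_k(M)$ for the $k$th largest singular value. A pivoted QRD is a QR decomposition with column pivoting, ties being broken in any way. The *Weyr characteristic* of $M$ at $\lambda$ consists of the nonzero numbers $\dim\ker(M-\lambda I)^j-\dim\ker(M-\lambda I)^{j-1}$. It determines the Jordan blocks at $\lambda$. A matrix is *derogatory* if some eigenvalue has several blocks. Errors $\epsilon_\nu$ tend to zero *Q-quadratically* if $\epsilon_{\nu+1}=O(\epsilon_\nu^2)$, and *R-quadratically* if $\epsilon_\nu=O(\theta^{2^\nu})$ for some $\theta<1$.

PROBLEM G. Let $A(c)\in\mathbb C^{n\times n}$ be a differentiable function of $c\in\mathbb F^p$ with a locally Lipschitz derivative. Let $\lambda_1,\dots,\lambda_s$ be distinct numbers with multiplicities $m_1+\dots+m_s=n$. Find $c^*$ such that
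$$\det(zI-A(c^*))=q(z)\equiv\prod_{i=1}^s(z-\lambda_i)^{m_i}.$$

We put $\mu=\max m_i$ and $A^*=A(c^*)$.

Li [1, Theorem 3.1] proved local quadratic convergence of a Newton method based on pivoted QRDs. He assumed that $\mu=1$, that $p=n$, that the Jacobian $J^*$ at $c^*$ is invertible, and that the pivots stop changing near $c^*$.

Repeated eigenvalues have been studied mainly for symmetric matrices and pencils; see Friedland, Nocedal and Overton [2], Dai [3], Sun and Sun [4] and Aishima [5]. Third order methods also exist for symmetric pencils [6]. Factorization methods for nonsymmetric pencils and for matrix polynomials are given in [7] and [8]. The trailing block of a single factorization, however, controls only the geometric multiplicity of an eigenvalue.

For defective eigenvalues, the closest works are those of Mailybaev [9] and of Zeng and Li [10]. The first finds parameters at which an eigenvalue has a single Jordan block. The second refines a staircase form of a fixed matrix by the Gauss–Newton method, after a separate stage that estimates the structure. Newton methods on the Schur form have been analysed when the differential is surjective [11]. One may also treat a derogatory solution as a multiple root of the characteristic equations and apply deflation [12], [13], but its multiplicity can be $(n-1)!$ even for an additive problem (§4).

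To state our results, let
$$\mathcal V=\{M:\det(zI-M)=q(z)\},\quad \mathcal O=\{XA^*X^{-1}:\det X\neq0\},\quad \mathcal S=\{c:A(c)\in\mathcal O\}.$$
Thus $\mathcal S$ is the set of solutions with the same Jordan form as $A^*$.

HYPOTHESIS FC. *There is a constant $\kappa$ such that $\|c-c^*\|\le\kappa\operatorname{dist}(A(c),\mathcal V)$ for all $c$ near $c^*$.*

HYPOTHESIS EB. *There is a constant $\kappa$ such that $\operatorname{dist}(c,\mathcal S)\le\kappa\operatorname{dist}(A(c),\mathcal O)$ for all $c$ near $c^*$.*

FC says that $c^*$ has a finite condition number: if $c$ is near $c^*$ and $A(c)+E$ has the prescribed spectrum, then $\|c-c^*\|\le\kappa\|E\|$. In Li's setting, FC is equivalent to the invertibility of $J^*$. The error bound EB is weaker than FC. For a complex affine family, it holds at every solution for almost every constant term (Proposition 3.1).

We prove the following for every $q$ and every Jordan form of $A^*$. The Jordan form is not an input, and the pivots may change at every step.

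(i) Under FC, Algorithm 3.1 with an automatic tolerance converges locally and Q-quadratically to $c^*$ (Theorem 3.2). In Li's setting it coincides with his method near $c^*$, so his theorem follows without the assumption on pivots.

(ii) Under EB, the same algorithm with a small fixed tolerance converges locally and Q-quadratically to a point of $\mathcal S$ (Theorem 3.1). A restarted version needs no tolerance from the user and converges locally and R-quadratically to a nearby solution (Theorem 3.3).

(iii) For $p\le n$, a step costs $O(n^4)$ operations, as does a step of Li's method. For additive and multiplicative problems under FC, local R-quadratic convergence is obtained at $O(n^3)$ per step after an $O(n^4)$ start (Theorem 3.4).

We know of no earlier method for Problem G with proved quadratic convergence for all Jordan structures at a cost per step polynomial in $n$.

Three ideas are borrowed. The successive deflation of kernels is Kublanovskaya's staircase reduction [14]. The use of an error bound in place of an invertible Jacobian follows Yamashita and Fukushima [15]; see also Zeng [16] for rank-truncated Newton steps. Algorithm 3.3 carries the matrix equation approach of [5] over to Jordan matrices.

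In §2 we build local equations for $\mathcal O$ from pivoted QRDs. In §3 we state the algorithms and analyse them. Examples are given in §4 and remarks in §5.

## §2. QR DECOMPOSITIONS AND JORDAN STRUCTURE

The class $\mathcal O$ is a locally closed complex submanifold of $\mathbb C^{n\times n}$ of dimension at most $n^2-n$. Its tangent space at $M$ is $\{MY-YM\}$; see [17]. We also need some familiar properties of pivoting.

LEMMA 2.1. *Let $M\pi=QR$ be a pivoted QRD of a rectangular matrix. Partition $R$ with a nonsingular leading block $R_{11}$ of order $r$. There is $\gamma\ge1$, depending only on the size of $M$, such that*
$$\|R_{11}^{-1}\|\le\gamma/|r_{rr}|,\qquad \|R_{11}^{-1}R_{12}\|\le\gamma,\qquad \|R_{22}\|\le\gamma|r_{r+1,r+1}|,$$
*and $\gamma^{-1}\sigma_k(M)\le|r_{kk}|\le\gamma\sigma_k(M)$ for all $k$. Statements about empty blocks are to be ignored.*

PROOF: Pivoting gives $|r_{kk}|^2\ge\sum_{i\ge k}|r_{ij}|^2$ for $j\ge k$, which proves the third bound. Divide each of the first $r$ rows by its diagonal entry. All their entries then have modulus at most 1, and the inverse of the leading block has entries of modulus at most $2^r$. This proves the first two bounds. Finally, $\sigma_k(M)$ is at least the smallest singular value of the leading block of order $k$, and at most the norm of the trailing block that begins at $r_{kk}$. ∎

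We now describe one deflation stage. Let $M_j$ have order $n_j$. Suppose that a unitary matrix $Q_j$, a permutation matrix $\pi_j$ and an integer $w_j$ are given, and put $n_{j+1}=n_j-w_j$. Write
$$Q_j^HM_j\pi_j=\begin{pmatrix}P_{11}&P_{12}\\P_{21}&P_{22}\end{pmatrix},$$
where $P_{11}$ has order $n_{j+1}$. If $P_{11}$ is invertible, define
$$W_j=-P_{11}^{-1}P_{12},\qquad H_j=P_{22}+P_{21}W_j,\qquad S_j=\pi_j\begin{pmatrix}I&W_j\\0&I\end{pmatrix},\tag{2.1}$$
$$M_{j+1}=\text{the leading block of order } n_{j+1}\text{ of }S_j^{-1}M_jS_j.\tag{2.2}$$
Then
$$\operatorname{rank}M_j=n_{j+1}+\operatorname{rank}H_j,\qquad M_jS_j\begin{pmatrix}0\\I\end{pmatrix}=Q_j\begin{pmatrix}0\\H_j\end{pmatrix}.\tag{2.3}$$

PROCEDURE 2.1: The input is $B\in\mathbb C^{n\times n}$, an integer $1\le m\le n$ and a tolerance $\tau\ge0$. Put $B_1=B$. For $j=1,2,\dots$, perform the following steps until $w_1+\dots+w_j=m$.

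- a) Compute a pivoted QRD $B_j\pi_j=Q_jR_j$.
- b) Count the diagonal entries of $R_j$ of modulus at most $\tau$. Let $w_j$ be the integer in $[1,\,m-\sum_{l<j}w_l]$ nearest to this count.
- c) Obtain $B_{j+1}$ from $B_j$ by (2.1)–(2.2). Report a breakdown if $P_{11}$ is singular.

Let $\ell$ be the number of stages. We now *freeze* all $Q_j,\pi_j,w_j$ and apply (2.1)–(2.2) to a variable matrix $M_1=M$. The entries of $H_1,\dots,H_\ell$ form a vector $H(M)$, which is a rational function of $M$. At $M=B$, the matrices $H_j$ are the trailing blocks of the $R_j$, and $\|W_j\|\le\gamma$.

LEMMA 2.2. *Suppose $H(M)$ is defined and all $\|W_j\|\le\omega$. Then there is a matrix $E$ such that*
$$\|E\|\le C(n,\omega)\|H(M)\|,\qquad \dim\ker(M+E)^k\ge w_1+\dots+w_k\quad(1\le k\le\ell).$$

PROOF: Put $T_j=S_1\operatorname{diag}(S_2,I)\cdots\operatorname{diag}(S_j,I)$. These matrices and their inverses are bounded in terms of $n$ and $\omega$. The leading block of order $n_j$ of $T_j^{-1}MT_j$ is $S_j^{-1}M_jS_j$. By (2.3), its columns $n_{j+1}+1,\dots,n_j$ are $O(\|H_j\|)$. In these columns, the later similarities only combine the first $n_{j+1}$ rows. Hence the entries of $T_\ell^{-1}MT_\ell$ in rows $1,\dots,n_j$ and columns $n_{j+1}+1,\dots,n_j$ are $O(\|H_j\|)$.

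Define $E$ by replacing these entries with zeros, for every $j$. Then $T_\ell^{-1}(M+E)T_\ell$ maps $\operatorname{span}\{e_l:l>n_{j+1}\}$ into $\operatorname{span}\{e_l:l>n_j\}$. Since $n_1=n$, its $k$th power annihilates the last $w_1+\dots+w_k$ unit vectors. ∎

Given $M_0$ and $\tau$, apply Procedure 2.1 to $(M_0-\lambda_iI,m_i,\tau)$ for each $i$. This gives functions $H^{(1)},\dots,H^{(s)}$. Set
$$h(M)=\big(H^{(i)}(M-\lambda_iI)\big)_{i=1}^s.\tag{2.4}$$
This vector has at most $n^2$ components. The function $h$ may depend discontinuously on $M_0$. The next theorem shows that it nevertheless obeys uniform estimates.

THEOREM 2.1. *Let $A^*\in\mathcal V$. There are positive constants $\eta,\sigma,C$, depending only on $A^*$, with the following property. Suppose $\|M_0-A^*\|\le\eta$ and*
$$C\operatorname{dist}(M_0,\mathcal O)\le\tau\le\sigma.\tag{2.5}$$
*Then, for every choice of the pivoted QRDs:*

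*(a) there is no breakdown, and the numbers $w_j$ found for $\lambda_i$ are the Weyr characteristic of $A^*$ at $\lambda_i$;*

*(b) on the ball $\|M-A^*\|\le\eta$, the function $h$ is holomorphic, with first and second derivatives bounded by $C$;*

*(c) on the same ball, $C^{-1}\operatorname{dist}(M,\mathcal O)\le\|h(M)\|\le C\operatorname{dist}(M,\mathcal O)$.*

*If $\mu=1$, condition (2.5) is unnecessary.*

PROOF: We call a constant *uniform* if it does not depend on $M_0$, $\tau$ or the QRDs. Fix $i$, and put $B^*=A^*-\lambda_iI$ and $B=M_0-\lambda_iI$. Let $(w_j^*)$ be the Weyr characteristic of $B^*$ at 0. For small $\eta$, there is a matrix $\bar B$ similar to $B^*$ with $\|B-\bar B\|=d\equiv\operatorname{dist}(M_0,\mathcal O)$. Note that $\|\bar B-B^*\|\le2\eta$.

We prove the following statement by induction on $j$, decreasing $\eta,\sigma$ and increasing $C$ finitely many times.

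$(\mathrm P_j)$ *For $l\le j$ we have $w_l=w_l^*$. The matrices $W_l,H_l,M_{l+1}$ are holomorphic and uniformly bounded functions of $M$ on a ball of uniform radius about $B^*$. Moreover, $H_l(M)=0$ if $M$ lies in this ball and is similar to $B^*$.*

The statement $(\mathrm P_0)$ is empty. Assume $(\mathrm P_{j-1})$. By Cauchy's estimates, $M\mapsto M_j(M)$ is uniformly Lipschitz on a smaller ball. We take $\eta$ so small that this ball contains $B$ and $\bar B$.

Let $M$ in the ball be similar to $B^*$. For $l<j$, (2.3) shows that the last $w_l$ columns of $S_l$ span $\ker M_l$. So $M_{l+1}$ represents the operator induced by $M_l$ modulo its kernel. It follows that $M_j(M)$ represents the operator induced by $M$ on $\mathbb C^n/\ker M^{j-1}$, in the basis given by the first $n_j$ columns of $T_{j-1}$, where $T_0=I$. In particular,
$$\operatorname{rank}M_j(M)=r\equiv n_j-w_j^*.\tag{2.6}$$

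For $M=B^*$ the induced operator is fixed, and $T_{j-1}^{\pm1}$ are uniformly bounded. So the $r$ nonzero singular values of $M_j(B^*)$ are at least a uniform constant $2a>0$. Since $B_j=M_j(B^*)+O(\eta)$, the first $r$ singular values of $B_j$ are at least $a$ for small $\eta$. Since also $B_j=M_j(\bar B)+O(d)$, the others are $O(d)$.

By Lemma 2.1, the first $r$ diagonal entries of $R_j$ have modulus at least $a/\gamma$, and the others are $O(d)$. Thus (2.5), with $\sigma<a/\gamma$ and $C$ large, gives $w_j=w_j^*$. If $m_i=1$, Step b) gives $w_1=1$ for every $\tau$.

At $M=B$, the block $P_{11}$ is the leading block of $R_j$, so $\|P_{11}^{-1}\|\le\gamma^2/a$. For other $M$, this block changes by $O(\|M-B\|)$. Therefore, for small $\eta$, its inverse is uniformly bounded on a ball of uniform radius about $B^*$. On that ball $W_j,H_j,M_{j+1}$ are holomorphic and uniformly bounded. By (2.3) and (2.6), $H_j$ vanishes there at every matrix similar to $B^*$. This proves $(\mathrm P_j)$.

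Parts (a) and (b) follow. We have also shown that $h$ vanishes on $\mathcal O$ in a ball of uniform radius about $A^*$. After a further reduction of $\eta$, this gives the upper bound in (c).

For the lower bound, let $\|M-A^*\|\le\eta$. Lemma 2.2 gives matrices $M^{(i)}=M+E_i$, with $\|E_i\|=O(\|h(M)\|)=O(\eta)$, such that
$$\dim\ker(M^{(i)}-\lambda_iI)^k\ge\dim\ker(A^*-\lambda_iI)^k\qquad(1\le k\le n).\tag{2.7}$$
Rank cannot decrease under a sufficiently small perturbation. So for small $\eta$, equality holds in (2.7). Thus $M^{(i)}$ and $A^*$ have the same Jordan blocks at $\lambda_i$.

It remains to combine these $s$ perturbations. For $N$ near $A^*$, let $\Pi_i(N)$ be the spectral projector for the eigenvalues near $\lambda_i$. Let the columns of $X_i$ be a basis of the range of $\Pi_i(A^*)$. The matrix $X(N)=(\Pi_1(N)X_1,\dots,\Pi_s(N)X_s)$ is holomorphic in $N$ and invertible, and
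$$X(N)^{-1}NX(N)=\operatorname{diag}(D_1(N),\dots,D_s(N)),$$
where $D_i(N)$ has order $m_i$. By the preceding paragraph, $D_i(M^{(i)})$ is similar to $D_i(A^*)$. Hence
$$\widetilde M=X(M)\operatorname{diag}\big(D_1(M^{(1)}),\dots,D_s(M^{(s)})\big)X(M)^{-1}$$
belongs to $\mathcal O$. The functions $D_i$ are Lipschitz, so $\|\widetilde M-M\|=O(\max_i\|E_i\|)=O(\|h(M)\|)$. ∎

## §3. FORMULATIONS AND ALGORITHMS

**3.1. Formulations.** We compare three systems of equations for Problem G.

FORMULATION I. *Equate to zero the coefficients of $\det(zI-A(c))-q(z)$.*

For $\mu=1$, this is linearly equivalent to the system of Biegler-König [18]. The coefficients of the characteristic polynomial of $M$ are polynomials in the traces $\operatorname{tr}M^k$, whose differentials are $E\mapsto k\operatorname{tr}(M^{k-1}E)$. So the rank of the Jacobian at $c^*$ is at most the degree of the minimal polynomial of $A^*$. For $p=n$, the Jacobian is therefore singular at every derogatory solution.

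We use this system only to set tolerances. Let $\rho(c)$ be the norm of its residual. It can be computed from a Hessenberg form in $O(n^3)$ operations.

FORMULATION II ([1]). *Equate to zero the last diagonal entry in a pivoted QRD of each $A(c)-\lambda_iI$.*

This gives $s$ equations, which do not record multiplicities.

FORMULATION III. *At the current iterate $c^{(\nu)}$, construct $h$ by (2.4) with $M_0=A(c^{(\nu)})$, and linearize*
$$g(c)\equiv h(A(c))=0.\tag{3.1}$$

Let a dot denote $\partial/\partial c_k$ at $c^{(\nu)}$, so that $\dot M_1=\partial A/\partial c_k$. Let $V_j$ consist of the last $w_j$ columns of $S_j$. Split $Q_j=(Q_{j1},Q_{j2})$ after column $n_{j+1}$. At $c^{(\nu)}$ we have $P_{21}=0$, and $P_{11}$ is triangular. Differentiating (2.1)–(2.2) gives
$$\begin{aligned}\dot H_j&=Q_{j2}^H\dot M_jV_j,\qquad \dot W_j=-P_{11}^{-1}Q_{j1}^H\dot M_jV_j,\\ \dot M_{j+1}&=\big[(I,\,-W_j)\pi_j^T\dot M_j-(0,\,\dot W_j)\pi_j^TB_j\big]\pi_j\begin{pmatrix}I\\0\end{pmatrix}.\end{aligned}\tag{3.2}$$

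**3.2. Algorithms.** When $\mathbb F=\mathbb R$, every linear system for a correction $\delta$ is first split into real and imaginary parts.

ALGORITHM 3.1: Start from $c^{(0)}$. For $\nu=0,1,\dots$:

- a) Choose a tolerance $\tau_\nu$. Apply Procedure 2.1 to $(A(c^{(\nu)})-\lambda_iI,m_i,\tau_\nu)$ for $i=1,\dots,s$.
- b) Collect the trailing blocks in $b=g(c^{(\nu)})$. Compute $J=g'(c^{(\nu)})$ from (3.2).
- c) Compute a pivoted QRD
$$J\pi=(U_1,U_2)\begin{pmatrix}R_{11}&R_{12}\\0&R_{22}\end{pmatrix},$$
where $R_{11}$ contains exactly the diagonal entries of modulus greater than $\|b\|$.
- d) Put $c^{(\nu+1)}=c^{(\nu)}+\delta$, where $\delta=-\pi\begin{pmatrix}R_{11}^{-1}U_1^Hb\\0\end{pmatrix}$.

The *automatic tolerance* is
$$\tau_\nu=\rho(c^{(\nu)})^{1/(\mu+1)}.\tag{3.3}$$

As in [1], our operation counts exclude the evaluation of $A$ and its derivatives. The numbers $w_j$, summed over all eigenvalues, total $n$. So Step a) has at most $n$ stages and costs $O(n^4)$. Formula (3.2) costs $O(w_jn^2)$, so Step b) costs $O(pn^3)$. Steps c) and d) cost $O(p^2n^2)$, because $U_2$ is never formed. For $p\le n$ the total is $O(n^4)$, whatever the Jordan structure.

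The next algorithm finds its own tolerance when the solution may be non-isolated.

ALGORITHM 3.2: Start from $c^{(0)}$.

- a) Put $\tau=\rho(c^{(0)})$. If $\tau=0$, stop.
- b) Run Algorithm 3.1 from $c^{(0)}$ with all $\tau_\nu=\tau$.
- c) If step $\nu$ breaks down or has $\|b\|+\|\delta\|>\tau^{2^\nu}$, abandon the run. Replace $\tau$ by $\sqrt\tau$ and return to b).

Our last algorithm uses Procedure 2.1 only at the start. Let $\Lambda$ be a Jordan matrix. The matrices commuting with $\Lambda$ have a standard basis $\{Z_l\}$, in which each $Z_l$ has ones on a single diagonal of a single block and zeros elsewhere [17]. Put $\Phi(F)=(\operatorname{tr}Z_lF)_l$. Then
$$\ker\Phi=\{\Lambda Y-Y\Lambda:\ Y\in\mathbb C^{n\times n}\}.$$

Fix a linear map $G$ such that $\Lambda G(F)-G(F)\Lambda=F$ for all $F\in\ker\Phi$. It can be chosen to cost $O(n^2)$ operations. For two Jordan blocks with different eigenvalues, use substitution. For two blocks with the same eigenvalue, the equations read $y_{a+1,b}-y_{a,b-1}=f_{ab}$, and are solved by partial sums along the diagonals. Finally, define
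$$\Delta(\delta)=X^{-1}(A'(c)\delta)X,\qquad K(c,X)\delta=\Phi(\Delta(\delta)).$$

ALGORITHM 3.3: Start from $c^{(0)}$ and a tolerance $\tau_0$.

- a) Perform Step a) of Algorithm 3.1. Let $\Lambda$ be the Jordan matrix with the Weyr characteristics found.
- b) For each $i$, form $N=A(c^{(0)})-\lambda_iI+E_i$ as in Lemma 2.2, and let $\mathcal K_j=\ker N^j$. For $j=\ell,\dots,1$, define the vectors of level $j$ as follows. Take the images under $N$ of the vectors of level $j+1$, if any. Add an orthonormal basis of the subspace of $\mathcal K_j$ orthogonal to these images and to $\mathcal K_{j-1}$. Arrange the resulting Jordan chains, in the order of $\Lambda$, as the columns of $X_0$.
- c) Select a set $\mathcal I$ of $p$ rows of $K(c^{(0)},X_0)$, namely the first $p$ pivots in a pivoted QRD of its conjugate transpose.
- d) For $\nu=0,1,\dots$, put $F_\nu=X_\nu^{-1}A(c^{(\nu)})X_\nu-\Lambda$. Solve $K_{\mathcal I}(c^{(\nu)},X_\nu)\delta=-\Phi_{\mathcal I}(F_\nu)$, and set
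$$c^{(\nu+1)}=c^{(\nu)}+\delta,\qquad Y=-G(F_\nu+\Delta(\delta)),\qquad X_{\nu+1}=X_\nu(I+Y).$$

For $p\le n$, Steps a)–c) cost $O(n^4)$. Suppose that each $\partial A/\partial c_k$ is given in the form $u_kv_k^T$, as in the additive and multiplicative problems. Then all the vectors $X^{-1}u_k$ and $v_k^TX$ cost $O(n^3)$. Each of the $p^2$ entries of $K_{\mathcal I}$ is a sum of at most $n$ products of their components. So one pass of Step d) costs $O(n^3)$.

**3.3. Convergence Analysis.** We begin with the scope of the hypotheses. Let $\mathcal T=\{A^*Y-YA^*\}$, and define the $\mathbb F$-linear map
$$L:\mathbb F^p\to\mathbb C^{n\times n}/\mathcal T,\qquad L\delta=A'(c^*)\delta+\mathcal T.$$

PROPOSITION 3.1. *(a) FC implies that $L$ is injective. If $L$ is injective, then*
$$\|c-c^*\|=O(\operatorname{dist}(A(c),\mathcal O))\quad\text{for $c$ near $c^*$}.\tag{3.4}$$
*If $L$ is injective or surjective, then EB holds.*

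*(b) If $\mu=1$, then FC holds if and only if $L$ is injective. If also $\mathbb F=\mathbb C$ and $p=n$, this is equivalent to the invertibility of the matrix $J^*$ of [1].*

*(c) Let $\mathbb F=\mathbb C$ and $A(c)=A_0+\sum c_kA_k$. For any $q$ and $A_1,\dots,A_p$, and for almost every $A_0$, EB holds at every solution.*

*(d) Let $\mathbb F=\mathbb C$, $p\le n$ and $A(c)=A^*+\sum c_kA_k$. For any $A^*\in\mathcal V$, and for almost every $(A_1,\dots,A_p)$, FC holds at $c^*=0$.*

PROOF: (a) If $L\delta=0$, then $\operatorname{dist}(A(c^*+t\delta),\mathcal O)=O(t^2)$. Since $\mathcal O\subset\mathcal V$, FC forces $\delta=0$.

Near $A^*$, the manifold $\mathcal O$ is the zero set of a submersion $\Psi$, and $\|\Psi(M)\|$ is comparable to $\operatorname{dist}(M,\mathcal O)$. Up to an isomorphism, $L$ is the derivative of $\Psi\circ A$ at $c^*$. If it is injective, Taylor's formula gives (3.4), and hence EB. If it is surjective, the implicit function theorem gives EB.

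(b) Here $\mathcal V=\mathcal O$, so the first claim follows from (a). Let $u_i,v_i$ be left and right eigenvectors of $A^*$. Then $\mathcal T=\{E:u_i^HEv_i=0\text{ for all }i\}$. Up to nonzero row factors, $J^*$ has entries $u_i^H(\partial A/\partial c_k)v_i$, so it represents $L$.

(c) The map $(A_0,c)\mapsto A(c)$ is a submersion. By the parametric transversality theorem, for almost every $A_0$ the map $c\mapsto A(c)$ is transversal to each of the finitely many similarity classes in $\mathcal V$. Then $L$ is surjective at every solution.

(d) We have $\dim\mathcal V\le n^2-n$. The limits of secant directions of $\mathcal V$ at $A^*$ therefore lie in an algebraic cone of dimension at most $n^2-n$ [19, §8]. For almost every choice, the $A_k$ are linearly independent and their span meets this cone only at 0.

Suppose FC fails. Then there are nonzero $c\to0$ and $M\in\mathcal V$ with $M-A(c)=o(\|c\|)$. Any limit point of $(M-A^*)/\|c\|$ is a nonzero element of both the span and the cone, which is a contradiction. ∎

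Below, the constants in $O(\cdot)$ do not depend on the iterate, the tolerance or the pivots.

THEOREM 3.1. *Assume EB. There are $\epsilon_0,\sigma>0$ and $C\ge1$ with the following property. Let $\|c^{(\nu)}-c^*\|\le\epsilon_0$, put $d_\nu=\operatorname{dist}(c^{(\nu)},\mathcal S)$, and suppose that*
$$Cd_\nu\le\tau_\nu\le\sigma.\tag{3.5}$$
*Then step $\nu$ of Algorithm 3.1 is defined, and*
$$\|b\|+\|\delta\|\le Cd_\nu,\qquad d_{\nu+1}\le Cd_\nu^2.\tag{3.6}$$
*If $c^{(0)}$ is sufficiently close to $c^*$ and a constant tolerance $\tau\in[Cd_0,\sigma]$ is used, the iterates converge Q-quadratically to a point of $\mathcal S$. If $\mu=1$, the tolerances are arbitrary.*

PROOF: Write $c=c^{(\nu)}$ and $d=d_\nu$. Near $c^*$, the quantities $\operatorname{dist}(A(x),\mathcal O)$ and $\operatorname{dist}(x,\mathcal S)$ are comparable, by EB and the Lipschitz continuity of $A$. So (3.5), with $C$ large, allows us to apply Theorem 2.1. On a fixed ball about $c^*$, the function $g$ then has a uniformly Lipschitz derivative, and
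$$C_1^{-1}\operatorname{dist}(x,\mathcal S)\le\|g(x)\|\le C_1\operatorname{dist}(x,\mathcal S).\tag{3.7}$$

If $d=0$, then $b=0$ and $\delta=0$. Otherwise choose $\bar c\in\mathcal S$ with $\|c-\bar c\|=d$. This is possible because $\mathcal S$ is closed near $c^*$. Since $g(\bar c)=0$,
$$b=J(c-\bar c)+e,\qquad\|e\|=O(d^2).$$
By Step c), Lemma 2.1 and (3.7),
$$\|R_{11}^{-1}\|\le\gamma/\|b\|=O(1/d),\qquad\|R_{22}\|\le\gamma\|b\|=O(d).$$
Consequently,
$$\|\delta\|=\big\|(I,\,R_{11}^{-1}R_{12})\pi^T(c-\bar c)+R_{11}^{-1}U_1^He\big\|=O(d),$$
$$\|b+J\delta\|=\|U_2^Hb\|=\big\|(0,\,R_{22})\pi^T(c-\bar c)+U_2^He\big\|=O(d^2).$$
For small $\epsilon_0$, the point $c+\delta$ lies in the fixed ball, and $g(c+\delta)=O(d^2)$. Apply (3.7) at $x=c+\delta$, with the same function $g$. This gives (3.6). The pivots of the next step play no part in the argument.

Now suppose that $Cd_0\le\frac12$ and $(1+2C)\|c^{(0)}-c^*\|\le\epsilon_0$. By induction, $d_{\nu+1}\le d_\nu/2$, condition (3.5) persists, and the iterates stay within $\epsilon_0$ of $c^*$. The steps are summable, so the iterates have a limit $c^\infty\in\mathcal S$, and
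$$d_\nu\le\|c^{(\nu)}-c^\infty\|\le2Cd_\nu.$$
Hence $\|c^{(\nu+1)}-c^\infty\|\le2C^2\|c^{(\nu)}-c^\infty\|^2$. ∎

THEOREM 3.2. *Assume FC, and use the tolerance (3.3). For every $c^{(0)}$ sufficiently close to $c^*$, Algorithm 3.1 is defined at every step and converges to $c^*$, with*
$$\|c^{(\nu+1)}-c^*\|\le C\|c^{(\nu)}-c^*\|^2.$$
*Every step finds the Jordan structure of $A^*$.*

PROOF: Let $\epsilon=\|c-c^*\|$ be small. FC implies that EB holds and that $\operatorname{dist}(c,\mathcal S)=\epsilon$. So it suffices to verify (3.5).

Clearly $\rho(c)=O(\epsilon)$, so the tolerance is at most $\sigma$. Exactly $m_i$ eigenvalues of $A(c)$ lie near $\lambda_i$. Each such eigenvalue $z$ satisfies
$$|z-\lambda_i|^{m_i}=O(|q(z)|)=O(\rho(c)).$$
In a Schur form of $A(c)$, replace each diagonal entry by the corresponding $\lambda_i$. This produces a matrix in $\mathcal V$ at distance $O(\rho(c)^{1/\mu})$ from $A(c)$. By FC, $\epsilon^\mu=O(\rho(c))$. The tolerance is therefore at least a constant multiple of $\epsilon^{\mu/(\mu+1)}$, and so it is at least $C\epsilon$ for small $\epsilon$.

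The estimate follows from (3.6), and the last statement from Theorem 2.1(a). ∎

COROLLARY 3.1. *Let $\mathbb F=\mathbb C$, $\mu=1$ and $p=n$, and let $J^*$ be invertible. Then Algorithm 3.1 of [1] converges locally and Q-quadratically, however its pivots change.*

PROOF: FC holds by Proposition 3.1(b). Each eigenvalue has one stage, with $w_1=1$. By (3.2), $b$ and $J$ are the vector and the matrix used in [1].

By (3.7), $g(c^*)=0$ and $\|g(x)\|\ge\|x-c^*\|/C_1$ near $c^*$. Hence $\sigma_n(g'(c^*))\ge1/C_1$, and so $\sigma_n(J)\ge1/(2C_1)$ for iterates near $c^*$. By Lemma 2.1, Step c) then discards nothing. Thus $\delta=-J^{-1}b$, which is Li's step, and Theorem 3.2 applies. ∎

THEOREM 3.3. *Assume EB. Let $\epsilon=\|c^{(0)}-c^*\|$ be sufficiently small, and let $\rho_0=\rho(c^{(0)})>0$. Then Algorithm 3.2 restarts at most $\log_2\log_2(1/\rho_0)$ times. Its final tolerance satisfies $\tau=O(\sqrt\epsilon)$. The final run converges to a solution $c^\infty$ of Problem G, and*
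$$\|c^{(\nu)}-c^\infty\|\le2\tau^{2^\nu}\qquad(\nu\ge0).$$

PROOF: A run with $\tau\in[C\epsilon,\sigma]$ is never abandoned, because (3.6) gives
$$\|b\|+\|\delta\|\le Cd_\nu\le(Cd_0)^{2^\nu}\le\tau^{2^\nu}.$$
The successive tolerances are $\rho_0^{2^{-k}}$, $k=0,1,\dots$. The first of these that is at least $C\epsilon$ is at most $\max\{\rho_0,\sqrt{C\epsilon}\}=O(\sqrt\epsilon)$. For small $\epsilon$, this is below $\min\{\sigma,\frac12\}$. So the run with this tolerance, or an earlier run, is final. The inequality $\rho_0^{2^{-k}}\le\frac12$ gives the bound on restarts. All accepted iterates lie within $O(\sqrt\epsilon)$ of $c^*$.

In the final run, step $\nu$ has length at most $\tau^{2^\nu}$. Summing these bounds gives convergence and the stated estimate.

The final run need not have found the Jordan structure of $A^*$, so we must still check that its limit is a solution. At each iterate, Lemma 2.2 applies with $\omega=\gamma$, whatever the numbers $w_j$ are. It gives matrices $E_i^{(\nu)}=O(\tau^{2^\nu})$ such that
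$$\operatorname{rank}\big(A(c^{(\nu)})+E_i^{(\nu)}-\lambda_iI\big)^n\le n-m_i.$$
In the limit, each $\lambda_i$ is an eigenvalue of $A(c^\infty)$ of algebraic multiplicity at least $m_i$. Since $\sum m_i=n$, the point $c^\infty$ solves Problem G. ∎

THEOREM 3.4. *Suppose that $L$ is injective and that $\tau_0$ satisfies (3.5). Both conditions hold near $c^*$ under FC with the choice (3.3). If $\epsilon=\|c^{(0)}-c^*\|$ is sufficiently small, then Algorithm 3.3 is defined at every step, and*
$$\|F_0\|=O(\epsilon),\qquad\|F_{\nu+1}\|=O(\|F_\nu\|^2),\qquad\|c^{(\nu)}-c^*\|=O(\|F_\nu\|).$$
*In particular, $c^{(\nu)}\to c^*$ R-quadratically.*

PROOF: We first examine Steps a)–c). By Theorem 2.1 and its proof, $\Lambda$ is the Jordan form of $A^*$, we have $E_i=O(\epsilon)$, and equality holds in (2.7).

Consider any sequence of starting points tending to $c^*$. Then $N\to B^*=A^*-\lambda_iI$, and the powers of $N$ have the same ranks as those of $B^*$. So $\mathcal K_j\to\mathcal K_j^*\equiv\ker(B^*)^j$. The vectors built in Step b) are bounded, and they converge along a subsequence.

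We claim that the limits of level $j$ form a basis of $\mathcal K_j^*/\mathcal K_{j-1}^*$. Use descending induction on $j$. The matrix $B^*$ maps $\mathcal K_{j+1}^*/\mathcal K_j^*$ injectively into $\mathcal K_j^*/\mathcal K_{j-1}^*$. So the limits of the inherited vectors are independent modulo $\mathcal K_{j-1}^*$. The limits of the added vectors are orthonormal, and are orthogonal to the inherited ones and to $\mathcal K_{j-1}^*$. There are $w_j$ vectors in all, which proves the claim.

Thus every limit point $X^*$ of $X_0$ is invertible and satisfies $A^*X^*=X^*\Lambda$. The matrix $K(c^*,X^*)$ has the same kernel as $L$, so it has full column rank. It follows that, for small $\epsilon$, the quantities $\|X_0\|$, $\|X_0^{-1}\|$ and $1/\sigma_p(K(c^{(0)},X_0))$ are uniformly bounded. By Lemma 2.1, so is $\|K_{\mathcal I}(c^{(0)},X_0)^{-1}\|$. Hence $X$, $X^{-1}$ and $K_{\mathcal I}(c,X)^{-1}$ are uniformly bounded on a ball $\mathcal B$ of uniform radius about $(c^{(0)},X_0)$.

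The columns of $A(c^{(0)})X_0-X_0\Lambda$ have the form $-E_ix$, where $x$ is a column of $X_0$. So $F_0=O(\epsilon)$.

Now consider one pass of Step d) from $(c,X)\in\mathcal B$, with $f=\|F\|$ small. Since $A(c)-X\Lambda X^{-1}=XFX^{-1}$, (3.4) gives $\delta^*\equiv c^*-c=O(f)$. Therefore
$$X^{-1}A^*X-\Lambda=F+\Delta(\delta^*)+O(f^2)=O(f).$$
Both $X^{-1}A^*X$ and $\Lambda$ lie on $\mathcal O$, whose tangent space at $\Lambda$ is $\ker\Phi$. It follows that
$$\Phi(F+\Delta(\delta^*))=O(f^2).\tag{3.8}$$
Comparing the rows $\mathcal I$ of (3.8) with the equation for $\delta$ gives $\delta-\delta^*=O(f^2)$. So all the rows of (3.8) also hold with $\delta$ in place of $\delta^*$. Thus $F+\Delta(\delta)$ is within $O(f^2)$ of $\ker\Phi$, and
$$Y=O(f),\qquad F+\Delta(\delta)+\Lambda Y-Y\Lambda=O(f^2).$$
The new residual is therefore
$$(I+Y)^{-1}\big(\Lambda+F+\Delta(\delta)+O(f^2)\big)(I+Y)-\Lambda=O(f^2).$$

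For small $\epsilon$, induction shows that the residuals at least halve at each pass, and that the total movement of $(c,X)$ is $O(\epsilon)$. So the iterates remain in $\mathcal B$, and the estimates hold for all $\nu$. ∎

## §4. EXAMPLES

The following examples are verified analytically.

*Example 1.* Let $n\ge3$, $u=(1,\dots,1)^T$ and $t=(1,\dots,1,1-n)^T$. Consider the additive problem
$$A(c)=ut^T+\operatorname{diag}(c),\qquad c\in\mathbb C^n,\qquad q(z)=z^n.$$
It has the solution $c^*=0$. The matrix $A^*=ut^T$ has Weyr characteristic $(n-1,1)$, so it is both defective and derogatory.

Let $a_k(M)$ be the sum of the principal minors of $M$ of order $k$, and let $\mathrm e_k$ be the $k$th elementary symmetric function. Then
$$a_k(A(c))=\mathrm e_k(c)+\varphi_{k-1}(c),\qquad\varphi_k(c)=\sum_lt_l\,\mathrm e_k\big((c_j)_{j\ne l}\big),$$
and $\varphi_0=0$. The terms of lowest degree in Formulation I are thus $\mathrm e_1,\varphi_1,\dots,\varphi_{n-1}$.

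These forms have no common zero $\delta\ne0$. Indeed, if all $\varphi_k(\delta)$ vanish, then $\sum_lt_l/(z-\delta_l)\equiv0$. So the $t_l$ sum to zero over each group of equal $\delta_l$. No proper nonempty subset of the $t_l$ has sum zero, so all $\delta_l$ are equal. Then $\mathrm e_1(\delta)=0$ gives $\delta=0$.

When the lowest forms have no nontrivial common zero, the multiplicity of a root is the product of their degrees [19, §10]. So $c^*$ is a root of Formulation I of multiplicity $(n-1)!$.

Nevertheless FC holds. Otherwise there would be nonzero $c\to0$ and nilpotent matrices $A(c)+E$ with $E=o(\|c\|)$. Since $A^*$ has rank one, the gradient of $a_k$ at $M$ is $O(\|M-A^*\|^{k-2})$ for $k\ge2$. Hence
$$a_1(A(c))=o(\|c\|),\qquad a_k(A(c))=o(\|c\|^{k-1})\quad(k\ge2).$$
A limit point of $c/\|c\|$ would then be a nontrivial common zero of the lowest forms, which is impossible.

So Theorems 3.2 and 3.4 apply. In particular, after its start Algorithm 3.3 converges R-quadratically to this root of multiplicity $(n-1)!$ with $O(n^3)$ operations per step. Formulation II supplies only one equation here.

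*Example 2.* Let
$$A(c)=\begin{pmatrix}c_1&1\\2&c_2-1\end{pmatrix},\qquad q(z)=(z-1)(z+2).$$
The point $c^*=0$ is a solution. The trace and the determinant have independent gradients there, so $J^*$ is invertible. For real $c$, the squared column norms of $A(c)-I$ are $5-2c_1+c_1^2$ and $5-4c_2+c_2^2$. The pivot is therefore not constant on any neighborhood of $c^*$. Corollary 3.1 still applies.

*Example 3.* Let the four entries of a $2\times2$ matrix be the parameters, and let $q(z)=z^2$. The solutions form a cone with a singular point at $c^*=0$, so FC fails there. But $L$ is bijective, so EB holds, and Theorems 3.1 and 3.3 apply.

## §5. CONCLUDING REMARKS

(i) The function $A(c)$ need not be affine. The results therefore apply to pencils and matrix polynomials whose leading coefficient is invertible at the solution. One takes $A(c)$ to be the companion matrix and imposes the hypotheses on it.

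(ii) The results are local and assume exact arithmetic, and no floating-point experiments are reported. The constants depend on $A^*$, on the family $A$ and on the growth factor of column pivoting. They are not uniform as $A^*$ approaches a different Jordan structure. No claim is made for solutions at which EB fails.

(iii) Theorem 3.4 reaches the $O(n^3)$ cost per step of the second algorithm in [1], for every Jordan structure and without the continuity hypothesis on Hessenberg reductions made there. It concerns a different algorithm, which needs an $O(n^4)$ start. Its rate is Q-quadratic in the residual and R-quadratic in the parameters.
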